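# Exactly Truthful Online Mechanism Design on a Fixed Sampling Budget

Claude

*Autonomous unpublished manuscript*

## Abstract

An online VCG mechanism can plan in a very large Markov decision process (MDP) by sparse sampling, which makes a fixed number of simulator calls in each period. Truthful reporting is then only an approximate equilibrium. We ask whether any planner with a fixed budget of calls can make it an exact one, and how large the budget must be. The distinction matters: in one small problem, the sparse-sampling mechanism loses a constant fraction of the welfare in its unique exact equilibrium, at every sampling width. We show that, for each horizon $T\ge3$, exact truthfulness with welfare loss $\epsilon$ costs $\epsilon^{-T}$ calls, up to logarithmic factors. The upper bound replaces the maximum in the Bellman equation by a convex polynomial, and its budget is smaller than the one guaranteed for sparse sampling. The lower bound shows that incentives force every planner to compose polynomials, one for each period.

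## 1 Introduction

An online mechanism makes a sequence of decisions for agents who arrive over time and hold private information about their values. Parkes and Singh [13] showed that an optimal MDP policy, with Vickrey-Clarke-Groves (VCG) payments, makes truthful reporting a Bayesian-Nash equilibrium (BNE). For MDPs too large to solve, Parkes, Singh and Yanovsky [14] substituted the sparse-sampling algorithm of Kearns et al. [10]. It builds a tree whose size is fixed in advance and independent of the number of states. With $\tilde O(\epsilon^{-2(T-1)})$ simulator calls, the mechanism loses at most $\epsilon$ in welfare and truthful reporting is a $4\epsilon$-BNE. Here $\tilde O$ hides powers of $\log(1/\epsilon)$, with the horizon and the number of decisions fixed.

The closest work on removing such incentive errors is by Dughmi et al. [4]. They observed that maximizing sample averages is not truthful, and used Bernoulli factories to sample exactly from an entropy-regularized optimum. For a single choice among $n$ lotteries they use $O(n^2(\log n/\epsilon)^5)$ samples in expectation. This number has no worst-case bound. Nor can it have one: a bounded number of coin tosses yields only probabilities that are polynomial in the bias, and exponential weights are not. Other work speeds up estimation by smoothing [7] or by multilevel sampling [6]. In particular, Syed and Wang [16] estimate nested expectations of fixed depth at an expected cost close to $\epsilon^{-2}$. These methods estimate values and do not provide exact incentives.

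In this paper we keep the fixed budget of sparse sampling and ask what exact truthfulness costs. Theorem 1 gives an exactly truthful, $\epsilon$-efficient online VCG mechanism that never makes more than $\tilde O(\epsilon^{-T})$ calls for a decision or payment. Theorem 2 shows that any planner with the same interface as sparse sampling needs $\Omega(\epsilon^{-T}/\log(1/\epsilon))$ calls, whatever the payments. An $\epsilon$-BNE needs only $\tilde O(\epsilon^{-2})$ calls. So on a fixed budget, exactness costs one factor of $1/\epsilon$ for each period after the second.

Several ingredients are borrowed. Smoothed Bellman equations, with the gradient as policy, are standard [5]. So are unbiased estimates of polynomials [8], telescoping across accuracies [6], and unbiased estimates in VCG payments [1]. Nacu and Peres [11] constrained Bernoulli factories by continuing a coin's bias into the complex plane, as our lower bound does.

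## 2 Preliminaries

**Online Mechanism Design.** We follow [13, 14]. There are periods $1,\dots,T$. A state $h$ lists the reports received and the decisions made so far. It has a nonempty set $K(h)$ of at most $n$ feasible decisions.

Agent $i$'s reported reward $R^i(h,k)\ge0$ depends only on its report and the decisions. We write $R=\sum_iR^i$ and normalize the total reward along every history to be at most $1$. The distribution of new arrivals may depend on the period and on past decisions, but not on past reports.

Agents maximize expected value minus payment. An agent reports at most once. It may report a false type, report late at a time chosen adaptively, or stay silent. Such a deviation never enlarges $K(h)$ relative to a prompt, truthful report. This plays the role of the stalling condition in [14], and is automatic if feasibility does not depend on reports. We write $h\setminus i$ for $h$ with agent $i$'s report deleted.

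**Definition 1** *(truthfulness and efficiency) A mechanism is truthful if, in every state in which an agent arrives, a prompt and true report maximizes its expected utility, given the other reports in that state and truthful later arrivals. Its policy $\pi$ is $\epsilon$-efficient if $V^\pi(h)\ge V^*(h)-\epsilon$ in every state, where $V^\pi$ and $V^*$ are the MDP values of $\pi$ and of an optimal policy.*

**Planning with a Simulator.** The next definition describes the interface of sparse sampling.

**Definition 2** *(planner) A planner is a randomized algorithm that is run afresh in each period and outputs a decision. It knows $\epsilon,n,T$ and the period, and receives a label for the current state with its feasible decisions. A call specifies a labelled state and a decision. It returns the reward and a newly labelled sample of the next state, with its feasible decisions. Labels carry no information. The planner has budget $N$ if it never makes more than $N$ calls.*

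**Definition 3** *(online VCG payment [14]) Given a randomized value estimate $\hat V$, an agent whose report produces state $h$ pays its total reported reward minus $\hat V(h)-\hat V(h\setminus i)$.*

Sparse sampling of width $m$ takes $\hat V$ to be the maximum, over decisions, of an average of $m$ recursive samples. This estimate is optimistic, so an agent is paid for making it noisier. The gain is small, but its effect on equilibrium need not be.

**Proposition 1** *There is a two-period problem in which, for every $m\ge1$, the sparse-sampling online VCG mechanism has a unique exact equilibrium outcome, and this outcome loses $2/17$ of the optimal welfare.*

**Proof:** We leave values unnormalized. Each agent must report on arrival, from its own set of types. Period 1 has two decisions, neither of which has any effect. Period 2 has three decisions, valued as follows.

- Agent 1 arrives in period 1 and reports $b_1(2,0,1)$ with $b_1\in\{0,1\}$. Its true parameter is $1$.
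- Agent 2 arrives in period 1 and reports $b_2(1,3,0)$ with $b_2\in[0,2]$. Its true parameter is $0$.
- Agent 3 arrives in period 2 with values $(7,7,0)$ or $(0,0,7)$, equally likely.

Agent 3 faces exact VCG payments and strictly prefers the truth. The reported welfare for its two types is $W=7+2\max(b_1,b_2)+b_2$ and $W'=7+b_1\le W$. In period 1, $\hat V$ is the larger of two independent sample means. Hence $E\hat V=(W+W')/2+\beta(W-W')$, where $\beta>0$ depends only on $m$.

Let $I$ be the probability of the first decision when agent 3 has its first type. It is $1$ if $b_1>b_2$ and $0$ if $b_1<b_2$. Up to terms independent of an agent's own report, the utilities are
$$u_1=(1-b_2)I+\beta(2\max(b_1,b_2)-b_1),\qquad u_2=b_1I+\beta(2\max(b_1,b_2)+b_2).$$
For $b_2<1$ we have $b_1I=b_1$, so $u_2$ is strictly increasing there and these reports are strictly dominated. For $b_2\ge1$ we have $(1-b_2)I=0$, so agent 1 strictly prefers $b_1=0$. Agent 2 then strictly prefers $b_2=2$. This profile is an equilibrium. Its welfare is $7.5$, while the optimum is $8.5$. ∎

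**Facts from Analysis.** Let $E_\rho$ be the ellipse with foci $\pm1$ and semi-axes $(\rho\pm\rho^{-1})/2$. Its points satisfy $|\operatorname{Im}\arccos w|=\ln\rho$. The Chebyshev polynomials $C_j$ satisfy $|C_j'|\le j^2$ and $|C_j''|\le j^4$ on $[-1,1]$. We use three classical results of Bernstein (see [3, 17]).

- **(A1)** A polynomial of degree at most $d$ that is bounded by $1$ on $[-1,1]$ is bounded by $\rho^d$ on $E_\rho$.
- **(A2)** A function holomorphic and bounded by $B$ inside $E_\rho$ has $j$th Chebyshev coefficient at most $2B\rho^{-j}$ in modulus.
- **(A3)** The uniform distance on $[-1,1]$ from $|u|$ to the polynomials of degree at most $k$ is $\Omega(1/k)$.

We also use Pólya's composition lemma with Clunie's constant [2] (see [12, eq. (2)]). Write $M(r,f)=\max_{|z|\le r}|f(z)|$.

- **(A4)** If $f,g$ are entire and $g(0)=0$, then $M(2r,f\circ g)\ge M(M(r,g)/8,\,f)$.

## 3 Sampling Very Large MDPs Without Bias

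We first construct a polynomial substitute for the maximum.

**Lemma 1** *For $\eta\in(0,1]$ and each $r\le n$ there is a symmetric polynomial $\Phi$ in $r$ variables, of degree $O(n^3\eta^{-1}\log(2n/\eta))$, such that on $[-5,5]^r$:*

*(a) $\max_kq_k\le\Phi(q)\le\max_kq_k+\eta$;*

*(b) $\Phi$ is convex;*

*(c) $\partial_k\Phi\ge\eta/(52n^2)$ and $\sum_k\partial_k\Phi\equiv1$;*

*(d) deleting coordinates of $q$, and using the polynomial in fewer variables, does not increase $\Phi(q)$.*

*Moreover, if $d$ bounds the degree, then $|\partial^\alpha\Phi|\le(3d)^{|\alpha|-1}$ on $[-4,4]^r$ for all $|\alpha|\ge1$.*

**Proof:** Put $\gamma=\eta/(26n)$, $\tau=\gamma/n$ and $\delta=\gamma/(22n)$. The function $G(q)=\tau\ln\sum_ke^{q_k/\tau}$ is holomorphic and bounded by $12$ where $|\operatorname{Re}q_k|\le11$ and $|\operatorname{Im}q_k|\le\tau$, because each summand has argument in $[-1,1]$.

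Apply (A2) in each variable, with $\rho=1+\tau/10$. The Chebyshev coefficients of $G$ on $[-10,10]^r$ are at most $12\cdot2^r\rho^{-|\alpha|}$. Let $\tilde G$ be the truncation at total degree $d$. Its errors in value, gradient norm and Hessian norm are at most
$$12n2^n\sum_{j>d}(j+1)^{n+3}\rho^{-j}.$$
This is at most $\delta$ for some $d=O(n\tau^{-1}\log(n/\tau))$.

Let $\bar q$ be the mean of the coordinates, and let $\Pi q=q-\bar q\mathbf 1$. Then $G(q)=\bar q+G(\Pi q)$. Define $H(q)=\bar q+\tilde G(\Pi q)$ and
$$\Phi(q)=(1-\gamma)H(q)+\gamma\bar q+\tfrac\delta2\|\Pi q\|_2^2+13\gamma(2r-1).$$
Since $G$ is convex, $\nabla^2H\succeq-\delta\Pi$, which gives (b). Since $\partial_kG\ge0$, we have $\partial_k\Phi\ge\gamma/n-11\delta=\gamma/(2n)$. Together with $\Phi(q+c\mathbf 1)=\Phi(q)+c$, this gives (c).

The first three terms of $\Phi$ sum to within $\tau\ln n+\delta+10\gamma+12.5n\delta\le13\gamma$ of $\max q$. Thus $\Phi-\max q\in[26\gamma(r-1),26\gamma r]$, which gives (a) and (d).

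For the last claim, let $g$ be a univariate polynomial of degree at most $d$, bounded by $1$ on $[-5,5]$. Since $|\arccos'w|\le2.5$ for $|w|\le0.9$, (A1) gives $|g|\le e^{ds/2}$ within complex distance $s\le1/2$ of $[-4,4]$. For $1\le j\le d$, Cauchy's estimate with $s=j/(2d)$ gives $|g^{(j)}|\le(3d)^j$ on $[-4,4]$. Apply this one variable at a time to $\partial_k\Phi$, which lies in $[0,1]$ by (c). ∎

Next let $P$ be a polynomial in variables $x_j$. For each $j$, take $m_j\ge\deg P$ samples in $[-b_j,b_j]$ with mean $\mu_j$ and sample mean $\bar x_j$, all samples being independent. Form $\hat P$ by replacing each power $x_j^i$, in each monomial, with the average of all products of $i$ distinct samples of variable $j$. Then $E\hat P=P(\mu)$. The next lemma controls $\hat P$ for every realization of the samples.

**Lemma 2** *Suppose $|\partial^\alpha P(\bar x)|\le A\sigma^{|\alpha|}$ for $|\alpha|\ge2$, and $S=\sum_j\sigma^2b_j^2/m_j\le1/44$. Then $|\hat P-P(\bar x)|\le44AS$.*

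**Proof:** Fix a variable and drop its index. Let $y_1,\dots,y_m$ be its samples minus their sample mean, and let $e_i$ be their $i$th elementary symmetric polynomial. The replacement sends $(x-\bar x)^i$ to $u_i=e_i/\binom mi$. In particular $u_0=1$ and $u_1=0$.

We bound $e_i$ by a known argument (see, e.g., [9]). Since $\sum_l y_l=0$ and $\sum_l y_l^2\le mb^2$,
$$\Big|\prod_l(1+\zeta y_l)\Big|^2=\prod_l(1+2y_l\operatorname{Re}\zeta+|\zeta|^2y_l^2)\le e^{|\zeta|^2mb^2}.$$
Cauchy's estimate at $|\zeta|^2=i/(mb^2)$ gives $|e_i|\le(emb^2/i)^{i/2}$.

Put $s=\sigma^2b^2/m$. Using $\binom mi\ge(m/i)^i$ and $i!\ge(i/e)^i$, we get
$$\sum_{i\ge2}\frac{\sigma^i|u_i|}{i!}\le\sum_{i\ge2}(e^3s/i)^{i/2}\le\sum_{i\ge2}(11s)^{i/2}\le22s.$$
Expanding $P$ about $\bar x$ now gives $|\hat P-P(\bar x)|\le A(e^{22S}-1)\le44AS$. ∎

Let $\epsilon\le1/2$ and $L=\lceil\log_2(1/\epsilon)\rceil$. For $0\le\ell\le L$, let $\Phi_\ell$ be given by Lemma 1 with $\eta_\ell=2^{-\ell}/(3T)$. With values zero after period $T$, define
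$$Q_\ell(h,k)=R(h,k)+E\,V_\ell(h'),\qquad V_\ell(h)=\Phi_\ell(Q_\ell(h,\cdot)),\qquad\pi(h)=\nabla\Phi_L(Q_L(h,\cdot)).\tag{1}$$
By backward induction, $V^*\le V_\ell\le V^*+T\eta_\ell$ and $Q_\ell\in[0,4/3]$. So Lemma 1 applies, and $\pi(h)$ is a distribution on $K(h)$. Set $\Phi_{-1}=V_{-1}=0$. Below, $\Lambda$ denotes a quantity polynomial in $n$, $T$ and $\log(1/\epsilon)$, which may grow from line to line.

**Lemma 3** *For $T\ge3$ there is a planner with budget $(\Lambda/\epsilon)^T$ whose decision has distribution exactly $\pi(h)$. Within the same budget one can compute $\hat V(h)\in[-4,4]$ with $E\hat V(h)=V_L(h)$.*

**Proof:** Let $b_j=2^{1-j}$. Choose integers $d_\ell$, with $1/\eta_\ell\le d_\ell\le\Lambda2^\ell$, that bound the degrees of $\Phi_\ell$ and $\Phi_{\ell-1}$.

*Values.* We define estimates $Y_\ell(h)$ of $V_\ell(h)-V_{\ell-1}(h)$. In period $T$, read the rewards and compute the difference exactly. In an earlier period, for each $k\in K(h)$ and $j\le\ell$, draw
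$$m_{\ell j}=d_\ell+\lceil44n(L+1)(3d_\ell b_j)^2\rceil$$
independent copies of $X_{jk}=\mathbb 1_{j=0}R(h,k)+Y_j(h')$, each with a fresh successor $h'$. Return $Y_\ell=\hat P_\ell$, where $x_j=(x_{jk})_k$ and
$$P_\ell(x)=\Phi_\ell\Big(\sum_{j\le\ell}x_j\Big)-\Phi_{\ell-1}\Big(\sum_{j<\ell}x_j\Big).$$
By induction $\sum_{i\le j}EX_{ik}=Q_j(h,k)$, so $Y_\ell$ is unbiased.

Let $s$ be the number of periods remaining, including the current one. Let $B(h)\le1$ be the supremum of the remaining total reward. We claim that always
$$|Y_\ell(h)|\le3s\eta_\ell+\mathbb 1_{\ell=0}B(h).\tag{2}$$
This holds for $s=1$ by Lemma 1(a). If it holds for $s-1$, then $|X_{jk}|\le b_j$. Partial sums of the sample means therefore lie in $[-4,4]$. Lemma 2 applies with $\sigma=3d_\ell$ and $A=2/(3d_\ell)\le\eta_\ell$, giving $|Y_\ell-P_\ell(\bar x)|\le\eta_\ell$. Lemma 1(a) gives $|P_\ell(\bar x)|\le\|\bar x_\ell\|_\infty+2\eta_\ell$, and (2) follows. Take $\hat V=\sum_{\ell\le L}Y_\ell$.

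*Decisions.* In period $T$, compute $\pi(h)$ directly. Otherwise put $\kappa=\eta_L/(52n^2)$, and for $j\le L$ draw
$$m_j=d_L+\lceil44n(L+1)(3d_Lb_j)^2/\kappa\rceil$$
copies of each $X_{jk}$. From these samples form the estimates $\hat P^k$ of all the polynomials $P^k=(\partial_k\Phi_L)(\sum_jx_j)$.

We have $P^k(\bar x)\ge\kappa$, and Lemma 2 with $A=1$ gives $|\hat P^k-P^k(\bar x)|\le\kappa$. So the $\hat P^k$ are nonnegative. They sum to $1$ by linearity. Choose $k$ with probability $\hat P^k$. Its unconditional probability is then $\pi_k(h)$.

*Budget.* We have $m_{\ell j}\le\Lambda(2^\ell+4^{\ell-j})$. For $s\ge2$ and $j\le\ell$,
$$(2^\ell+4^{\ell-j})\,2^{j(s-1)}\le2\cdot2^{\ell s}.$$
Summing over the at most $n(L+1)$ pairs $(j,k)$ shows, by induction on $s$, that $Y_\ell$ uses at most $(\Lambda2^\ell)^s$ calls. For a decision, $m_j\le\Lambda2^L4^{L-j}$, and $2^L4^{L-j}2^{j(T-1)}\le2^{LT}$ because $T\ge3$. ∎

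For fixed $n$ and $T$ the number of arithmetic operations is also polynomial in $1/\epsilon$. Indeed, $\Phi_\ell$ has at most $(d_\ell+1)^n$ monomials. The estimate of each factors over decisions, and each factor is a convolution over levels.

## 4 Exactly Truthful Online Mechanism Design

Our mechanism makes decisions with the planner of Lemma 3. It charges the payments of Definition 3, computing $\hat V$ from fresh samples. Write $V=V_L$, $Q=Q_L$ and $\Phi=\Phi_L$.

**Lemma 4** *Let $h$ and $g$ differ only in agent $i$'s report, with $K(g)\subseteq K(h)$. Draw $k\sim\pi(g)$, and give the successors $h',g'$ the same new arrivals. Then*
$$V(h)-V(g)\ge E\big[R^i(h,k)-R^i(g,k)+V(h')-V(g')\big].$$

**Proof:** By Lemma 1(d) and then convexity,
$$V(h)\ge\Phi\big(Q(h,\cdot)|_{K(g)}\big)\ge V(g)+\sum_{k\in K(g)}\pi_k(g)\,\big(Q(h,k)-Q(g,k)\big).$$
Substitute (1). The other agents' rewards cancel. ∎

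**Theorem 1** *For $T\ge3$, the mechanism is truthful and $\epsilon$-efficient. Each decision and each payment uses at most $(\Lambda/\epsilon)^T$ calls, where $\Lambda=\mathrm{poly}(n,T,\log(1/\epsilon))$. Truthful agents have nonnegative expected utility. If feasibility does not depend on reports, their expected payments are also nonnegative.*

**Proof:** Let agent $i$ arrive in period $a$ and follow any strategy. Let $g_t$ be the mechanism's state. Let $h_t$ have the same decisions and other reports, but with $i$'s true report made in period $a$. Then $K(g_t)\subseteq K(h_t)$.

Before the agent acts, the gap $V(h_t)-V(g_t)$ equals $V(h_a)-V(h_a\setminus i)$. After period $T$ it is zero. Lemma 4 bounds its expected change at each transition. If the agent reports in period $t'$, the report lowers the gap by $V(g_{t'})-V(g_{t'}\setminus i)$. Summing these changes gives
$$V(h_a)-V(h_a\setminus i)\ge E\Big[\sum_{t\ge a}\big(R^i(h_t,k_t)-R^i(g_t,k_t)\big)+V(g_{t'})-V(g_{t'}\setminus i)\Big],$$
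where the last difference is omitted if the agent never reports.

Since $\hat V$ is unbiased, the right side is the agent's expected utility. A prompt, true report attains the left side, so the mechanism is truthful. Silence has nonnegative utility, and hence so does the truth.

If feasibility does not depend on reports, iterate Lemma 4 with the truthful state as $g$ and the state without $i$ as $h$. This shows that $V(h_a)-V(h_a\setminus i)$ is at most $i$'s expected reward, so its expected payment is nonnegative.

Finally, convexity gives $\langle\nabla\Phi(q),q\rangle\ge\Phi(q)-\Phi(0)\ge\Phi(q)-\eta_L$. By backward induction, $V^\pi\ge V-T\eta_L\ge V^*-\epsilon$. ∎

For comparison, standard multilevel sampling gives an approximate equilibrium on a fixed budget of $\tilde O(\epsilon^{-2})$. Suppose $Z_j$ estimates next-period optimal values with root-mean-square error $2^{-j}$ at cost $4^j\mathrm{poly}(j)$, and set $Z_{-1}=0$. For each decision and each $j\le\ell'=\ell+O(\log 2n)$, average $O(n\ell'4^{\ell'-j})$ copies of $Z_j(h')-Z_{j-1}(h')$. Summing over $j$, adding the reward and maximizing gives error $2^{-\ell}$ in the current period, at cost $4^\ell\mathrm{poly}(\ell)$. By induction we obtain accurate values and a near-optimal greedy policy, which is all that the equilibrium argument of [14] uses.

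## 5 Optimality of the Sampling Budget

**Theorem 2** *There is an absolute constant $c>0$ such that the following holds for $T\ge2$ and $\epsilon\le c^T$. Suppose a planner with budget $N$ is $\epsilon$-efficient on every problem with horizon $T$ and two decisions per state. Suppose also that on each such problem some payment rule makes it truthful. Then*
$$N\ge\frac{(c/\epsilon)^T}{\ln(1/\epsilon)}.$$
*The payments may use full knowledge of the arrival distribution.*

We show that an agent's utility is a composition of $T-1$ polynomials. The budget limits how fast this composition grows in the complex plane, while efficiency makes each of the polynomials grow quickly. Throughout, $\epsilon$ is small and $N\ge1$.

**The Stopping Problem.** In each period before $T$ the decision is *stop* or *continue*. In period $T$ it is $A$ or $B$.

Agent 1 arrives in a fixed period $t$, with type $\theta=(w_t,\dots,w_{T-1},v_A,v_B)$ in the unit cube. It receives $w_s$ if $s$ is the first period from $t$ onward with decision *stop*. If there is no such period, it receives $v_A$ or $v_B$ according to the last decision.

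Agent 2 arrives in period $T$. It wants $A$ with probability $p$ and $B$ otherwise. It has value $2$ if the last decision is the one it wants, and $0$ if not. Total reward is at most $3$, and normalizing it changes only $c$.

Let $y_t(\theta)$ be the distribution of agent 1's outcome, so that its expected value is $\langle y_t(\theta),\theta\rangle$. After *continue*, the planner cannot distinguish this problem from the one in which agent 1 arrives in period $t+1$. Writing $\theta=(w_t,\theta')$, and $x_t$ for the probability of *continue*, we have
$$y_t(\theta)=\big(1-x_t(\theta),\;x_t(\theta)\,y_{t+1}(\theta')\big),\qquad y_T=py^A+(1-p)y^B.\tag{3}$$
Here $y^A$ and $y^B$ are the last-period rules given agent 2's report. They do not depend on $p$.

By efficiency, these rules go against agent 2 with probability at most $\epsilon$, and
$$\langle y_t(\theta),\theta\rangle\ge\max\{w_t,\dots,w_{T-1},\,pv_A+(1-p)v_B\}-\epsilon.\tag{4}$$

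By truthfulness, each of $y_t,y^A,y^B$ is a subgradient of the corresponding truthful utility $U_t,U^A,U^B$, which is convex [15]. We normalize these to vanish at $0$. For any such pair, the subgradient inequality gives $\frac d{ds}U(\theta(s))=\langle y(\theta(s)),\dot\theta(s)\rangle$ almost everywhere along a Lipschitz path. Hence, within the cube,
$$U(\theta+a\mathbf 1)=U(\theta)+a,\qquad U(\theta)=\int_0^1\langle y(s\theta),\theta\rangle\,ds.\tag{5}$$
In particular $U_T=pU^A+(1-p)U^B$, $|U^A-v_A|\le\epsilon$ and $|U^B-v_B|\le\epsilon$.

**Lemma 5** *For each $p$ and $t<T$ there is a 1-Lipschitz function $\varphi_t$ on $[-1,1]$, with $\varphi_t(0)=0$, such that*
$$U_t(w_t,\theta')=w_t+\varphi_t\big(U_{t+1}(\theta')-w_t\big).$$

**Proof:** Put $a=U_{t+1}(\theta')$, and consider the path $s\theta'+(a-U_{t+1}(s\theta'))\mathbf 1$ for $s\in[0,1]$. By (5) the coefficient of $\mathbf 1$ lies in $[0,1-s]$. So the path stays in the cube, and $U_{t+1}$ is constant on it.

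By (3), the derivative of $U_t(w_t,\cdot)$ along the path is $x_t$ times that of $U_{t+1}$, and is therefore zero. Thus $U_t(w_t,\theta')=U_t(w_t,a\mathbf 1)$. By (5), $U_t(w_t,a\mathbf 1)-w_t$ depends only on $a-w_t$ and vanishes when $a=w_t$. Its derivative in $a$ is $x_t\in[0,1]$. ∎

Write $w=(w_t,\dots,w_{T-1})$ and $F_t(w,z;p)=U_t(w,z,z)$, so that $F_T=z$. Let $J=[1/4,3/4]$ and $D=TN$.

**Lemma 6** *For fixed $t$ and $w$, the function $F(z;p)=F_t(w,z;p)$ agrees on $J\times[0,1]$ with a polynomial of degree at most $D$ in each variable. For complex $z$ with $|z-\frac12|\le r\le\frac1{64}$, this polynomial satisfies*
$$|F(z;\tfrac12)|\le\exp(2240Dr^2).$$

**Proof:** Let $\mathcal B$ be the compact convex set of polynomials $\sum_ia_i\binom Dip^i(1-p)^{D-i}$ with all $a_i\in[0,1]$. A run sees at most $(T-1)N+1\le D$ independent draws of agent 2's type, including the real one. So $\langle y_t(s\theta),\theta\rangle$ belongs to $\mathcal B$ as a function of $p$. It is monotone in $s$, and Riemann sums in (5) show that $U_t(\theta)\in\mathcal B$.

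Every pair $(z_A,z_B)\in J^2$ equals $(U^A,U^B)$ at some $(v_A,v_B)$. To see this, use the intermediate value theorem to find a point between $(0,1)$ and $(1,0)$ where $U^A-U^B=z_A-z_B$. Then translate it by $(z_A-U^A)\mathbf 1$. The result is within $\epsilon$ of $(z_A,z_B)$ in each coordinate, so it lies in the square and (5) applies.

By Lemma 5, $U_t$ depends on $(v_A,v_B)$ only through $U_T$. Therefore
$$\big(p\mapsto F(pz_A+(1-p)z_B;\,p)\big)\in\mathcal B\quad\text{for all }z_A,z_B\in J.\tag{6}$$

*Polynomiality.* Taking $z_A=z_B$ gives $F(z;p)=\sum_{i\le D}c_i(z)p^i$. The $c_i$ are continuous, by interpolation in $p$. Convolve $F$ in $z$ with a narrow smooth probability density. This preserves (6) on a slightly smaller interval.

Now differentiate $F(z+pv;p)$ exactly $D+1$ times at $v=0$. By (6), the result $p^{D+1}\partial_z^{D+1}F(z;p)$ has degree at most $D$ in $p$. Since $\partial_z^{D+1}F$ is itself a polynomial in $p$, it must vanish. Letting the width of the density tend to zero proves the first claim. The polynomial identities in (6) consequently hold for complex $p$.

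*Growth.* Fix $z$, put $Y=8r$, and consider the rectangle $\operatorname{Re}p\in J$, $|\operatorname{Im}p|\le Y$. For $p$ on a horizontal side, set
$$v=\operatorname{Im}z/\operatorname{Im}p,\qquad z_B=\operatorname{Re}z-v\operatorname{Re}p,\qquad z_A=z_B+v.$$
Then $|v|\le1/8$, both $z_A$ and $z_B$ lie in $J$, and $z=pz_A+(1-p)z_B$. By (6),
$$|F(z;p)|\le(|p|+|1-p|)^D\le e^{3DY^2}.$$

Rescale the top side to $[-1,1]$. The rectangle then lies in the disc of radius $\sqrt2$, which is inside $E_{e^2}$. So (A1) gives $|F(z;p)|\le e^{3DY^2+2D}$ throughout the rectangle.

It follows that $F(z;p)\exp(-32D(p-\frac12)^2)$ has modulus at most $e^{35DY^2}$ on all four sides. The maximum principle at $p=1/2$ completes the proof. ∎

From now on $p=1/2$, and we omit it from the notation.

**Lemma 7** *Each $\varphi_t$ agrees on $[-\frac12,\frac12]$ with a polynomial, which we also call $\varphi_t$. There are absolute constants $c_1,c_2>0$ such that:*

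*(a) $M(R,\varphi_t)\ge R^{c_1/\epsilon}$ for all $R\ge1$;*

*(b) $|\varphi_t(\zeta)|\ge2/\epsilon$ for some $\zeta$ with $|\operatorname{Re}\zeta|\le1/3$ and $|\operatorname{Im}\zeta|\le c_2\epsilon\ln(1/\epsilon)$.*

**Proof:** The function $G(z)=F_{t+1}(0,z)$ is a polynomial on $J$. By (4) and (5), $\int_0^1(z-\epsilon/s)^+ds\le G(z)\le z$. So $G$ is nonconstant and takes the value $1/2$ on $J$.

By Lemmas 5 and 6, for each $w_t\in[0,1]$ the function $\varphi_t(G(z)-w_t)$ is a polynomial on $J$ of degree at most $D$. Smooth $\varphi_t$ by convolution as before. Differentiating in $w_t$ shows that each $\psi_j(z)=\varphi_t^{(j)}(G(z)-w_t)$ is also a polynomial of degree at most $D$. Since $\psi_j'=G'\psi_{j+1}$, the degrees strictly decrease until the polynomials vanish, so $\psi_{D+1}=0$. Choose $z$ with $G(z)=1/2$, vary $w_t$, and remove the smoothing. This proves the first claim.

Consider the type with $w_t=1/2$ and every other coordinate $1/2+u$, where $|u|\le1/4$. Differentiating Lemma 5 in $w_t$ gives $x_t=\varphi_t'(u)$. By (4),
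$$|u\varphi_t'(u)-u^+|\le\epsilon.$$
By (A3) there is $c_1\in(0,1]$ such that, on $[-\frac14,\frac14]$, the function $u^+$ is at distance more than $2\epsilon$ from every polynomial of degree at most $c_1/\epsilon$.

Write $\varphi_t(u)=\sum_ja_jC_j(4u)$. Since $|u\frac d{du}C_j(4u)|\le j^2$ on this interval, we must have $\sum_{j>c_1/\epsilon}j^2|a_j|>\epsilon$. Hence $|a_j|\ge\epsilon j^{-4}$ for some $j>c_1/\epsilon$. By (A2), for every $\rho>1$,
$$\max_{4\zeta\in E_\rho}|\varphi_t(\zeta)|\ge\tfrac12\epsilon j^{-4}\rho^j.$$

For (a), take $\rho=4R$. These points $\zeta$ satisfy $|\zeta|\le R$, and $\frac12\epsilon j^{-4}4^j\ge1$ for small $\epsilon$.

For (b), take $\ln\rho=(7/c_1)\epsilon\ln(1/\epsilon)$. Then $j^{-4}\rho^j$ is increasing for $j\ge c_1/\epsilon$, so the right side is at least $\epsilon^{-2}/2\ge2/\epsilon$. The points $\zeta$ lie on an ellipse with semi-axes $(\rho\pm\rho^{-1})/8$, which gives the stated location. ∎

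**Proof of Theorem 2:** Take $\zeta$ from Lemma 7(b) for $\varphi_{T-1}$. Put $u_0=\operatorname{Re}\zeta$ and $r=c_2\epsilon\ln(1/\epsilon)$. Choose $w_{T-1}=\frac12-u_0$. Then, for $t=T-2,\dots,1$, choose
$$w_t=F_{t+1}(w_{t+1},\dots,w_{T-1},\tfrac12)\in[0,1].$$
Define polynomials $f_t(\xi)=F_t(w,\frac12+\xi)-F_t(w,\frac12)$. By Lemma 5,
$$f_{T-1}(\xi)=\varphi_{T-1}(u_0+\xi)-\varphi_{T-1}(u_0),\qquad f_t=\varphi_t\circ f_{t+1}\quad(t<T-1).$$
These identities hold for small real $\xi$, and hence as identities of polynomials. In particular $M(r,f_{T-1})\ge1/\epsilon\ge64$.

Whenever $M(s,f_{t+1})\ge64$, (A4) and Lemma 7(a) give
$$M(2s,f_t)\ge\big(M(s,f_{t+1})/8\big)^{c_1/\epsilon}\ge M(s,f_{t+1})^{c_1/(2\epsilon)}.$$
Apply this $T-2$ times. For $\epsilon\le c^T$ with $c$ small we have $2^{T-2}r\le1/64$, so Lemma 6 also applies. Together they give
$$\Big(\frac{c_1}{2\epsilon}\Big)^{T-2}\ln\frac1\epsilon\;\le\;\ln M(2^{T-2}r,f_1)\;\le\;\ln2+2240\,TN\,4^{T-2}c_2^2\,\epsilon^2\ln^2\frac1\epsilon.$$
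Solving for $N$ proves the theorem. ∎

**Corollary 1** *For fixed $T\ge3$ and $n\ge2$, the least budget of a planner that supports a truthful, $\epsilon$-efficient online mechanism is $\epsilon^{-T}$, up to powers of $\log(1/\epsilon)$.*

The lower bound concerns planners in the sense of Definition 2. It does not cover budgets that hold only in expectation, or mechanisms that carry additional information from one period to the next.

## References

[1] R. Cavallo, D. C. Parkes and S. Singh. Optimal coordinated planning amongst self-interested agents with private state. In *Proc. UAI*, 2006.

[2] J. Clunie. The composition of entire and meromorphic functions. In *Mathematical Essays Dedicated to A. J. Macintyre*. Ohio University Press, 1970.

[3] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[4] S. Dughmi, J. Hartline, R. Kleinberg and R. Niazadeh. Bernoulli factories and black-box reductions in mechanism design. In *Proc. STOC*, 2017.

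[5] M. Geist, B. Scherrer and O. Pietquin. A theory of regularized Markov decision processes. In *Proc. ICML*, 2019.

[6] M. B. Giles. Multilevel Monte Carlo path simulation. *Operations Research*, 56, 2008.

[7] J.-B. Grill, O. Darwiche Domingues, P. Ménard, R. Munos and M. Valko. Planning in entropy-regularized Markov decision processes and games. In *Proc. NeurIPS*, 2019.

[8] P. R. Halmos. The theory of unbiased estimation. *Annals of Mathematical Statistics*, 17, 1946.

[9] Y. Han and J. Niles-Weed. Approximate independence of permutation mixtures. arXiv preprint, 2024.

[10] M. Kearns, Y. Mansour and A. Y. Ng. A sparse sampling algorithm for near-optimal planning in large Markov decision processes. In *Proc. IJCAI*, 1999.

[11] Ş. Nacu and Y. Peres. Fast simulation of new coins from old. *Annals of Applied Probability*, 15:93–115, 2005.

[12] K. Niino and N. Suita. Growth of a composite function of entire functions. *Kodai Mathematical Journal*, 3:374–379, 1980.

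[13] D. C. Parkes and S. Singh. An MDP-based approach to online mechanism design. In *Proc. NIPS*, 2003.

[14] D. C. Parkes, S. Singh and D. Yanovsky. Approximately efficient online mechanism design. In *Proc. NIPS*, 2004.

[15] J.-C. Rochet. A necessary and sufficient condition for rationalizability in a quasi-linear context. *Journal of Mathematical Economics*, 16, 1987.

[16] Y. Syed and G. Wang. Optimal randomized multilevel Monte Carlo for repeatedly nested expectations. In *Proc. ICML*, 2023.

[17] L. N. Trefethen. *Approximation Theory and Approximation Practice*. SIAM, 2013.
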